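# THE AMOUNT OF CORRELATION IN SUBJECTIVE GAMES

Claude

*Autonomous unpublished manuscript*

## Abstract

Under imperfect monitoring, subjective optimizers converge to a correlated rather than a Nash equilibrium, because the past serves as a correlation device. We ask how much correlation the past can keep supplying.

Let two myopic players, whose forecasts become accurate, repeat a finite game in which each observation is replaced by a random one with probability $\eta$. If the game has an equilibrium in which both players mix, then for every $0<\eta<1$ one learning process has all the correlated equilibria as limit points. Suppose also that the game is nondegenerate and has a strict correlated equilibrium that is not a mixture of Nash equilibria. Then the largest long-run average distance of play from such mixtures is of exact order $\eta\log(1/\eta)$ as $\eta\to0$. Under one more genericity condition, and for any discount factors, this is also the order of the largest fraction of periods in which play fails, over a fixed horizon, to be an approximate subjective Nash equilibrium.

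## 1. Introduction

Players who optimize against beliefs compatible with the truth learn to play an equilibrium. With perfect monitoring it is approximately a Nash equilibrium (Kalai and Lehrer (1993a)). With imperfect monitoring, Kalai and Lehrer (1993b, Theorem 4.4.1) obtain only a subjective correlated equilibrium, in which private histories are the messages of a correlation device.

Their illustration, Example 2.3, uses this device once. The first period selects one of three continuations, and each of them is a subjective Nash equilibrium on its own. This leaves open whether correlation is a lasting feature of learning. Observing an opponent exposes the secrets behind his behavior, and so uses correlation up. Misobserving him creates new secrets. We determine the balance between these effects.

Consider two myopic players whose observations are garbled with probability $\eta$. The answer has two parts.

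First, limit points are discontinuous in the noise. At $\eta=0$ play approaches the mixtures of Nash equilibria. For every $0<\eta<1$, provided that the game has an equilibrium in which both players mix, the set of limit points can be the entire polytope of correlated equilibria (Theorem 5.1).

Second, frequencies are continuous, and they are governed by the entropy of the noise. In a nondegenerate game the long-run average distance from mixtures of Nash equilibria is $O(\eta\log(1/\eta))$ (Theorem 4.2). Conversely, given an equilibrium in which both mix, every strict correlated equilibrium can be played approximately in a fraction of periods of this order (Theorem 5.2). The logarithm disappears if errors are replaced by erasures, or if the only Nash equilibrium is pure.

For any number of players and any discount factors, a similar entropy bounds the fraction of periods in which the correlation in the Kalai–Lehrer theorem is needed (Theorem 4.1). Section 6 shows, for a class of two-person games that includes Chicken, that the resulting order is attained by beliefs compatible with the truth.

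The lower bounds are worst-case constructions with elaborate, coordinated beliefs. They are not claimed to be exact objective equilibria, and we do not identify the best constants.

The idea that private histories correlate later play is developed in Lehrer (1991), for undiscounted games. For finitely repeated examples see Bhaskar and van Damme (2002) and Mailath, Matthews and Sekiguchi (2002). Myopic Bayesian learning is studied by Jordan (1991) and, with correlation coming from initial types, by Nyarko (1994).

The closest earlier results are those of Gossner and Tomala (2007) and Gossner and Hörner (2010), who measure secret correlation by entropy in order to study minmax payoffs. Our Lemma 4.1 is their kind of accounting. Distances bounded in this way are of the order of the square root of the entropy. Theorem 4.2 removes the square root, and Theorem 5.2 shows that what remains is sharp.

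Cryptographers know that noise together with free communication can replace a mediator. See Crépeau and Kilian (1988) and Ishai et al. (2011), and, for computational versions in games, Dodis, Halevi and Rabin (2000). Koyama and Watanabe (2027) obtain string oblivious transfer at a rate of order $\eta\log(1/\eta)$. In that primitive one party hides a single bit, whereas we need long secrets on both sides. Our players also have no free communication. They must talk through their actions, as in Gossner, Hernández and Neyman (2006), while best responding to accurate forecasts of those same actions. For this we combine the coding methods of Slepian and Wolf (1973), Wyner (1975) and Han and Verdú (1993).

## 2. Examples and Intuition

**Example 2.1 (Chicken).** Two myopic players repeat the following game, due to Aumann (1974).

| | yield | insist |
|---|---|---|
| **yield** | 6, 6 | 2, 7 |
| **insist** | 7, 2 | 0, 0 |

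The best Nash equilibrium is the mixed one, with total payoff $28/3$. The uniform distribution on the three cells other than (insist, insist) is a strict correlated equilibrium, with total payoff 10.

*Scenario 1: Perfect monitoring.* All histories are public. The long-run average total payoff is at most $28/3$.

*Scenario 2: Errors.* Suppose that player 1 tossed fair coins in three past periods, and that player 2 misread exactly one of them. Neither knows which. They assign the three periods to the three cells.

Player 2 reports the parity of his readings in each row, and so player 1 discovers the row of the error. Player 1 reports the parity of her coins in each column, and so player 2 discovers its column. Neither learns anything more about the cell. The error has acted as a mediator. (Locating an error by row and column parities goes back to Elias (1954). Here each player gets only one coordinate.)

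If the error is hidden among $3^k$ periods, it delivers $k$ independent pairs of recommendations. Taking $3^k$ near $\eta^{-1/2}$ keeps multiple errors rare. Each error is then worth about $\log(1/\eta)$ periods of correlated play. Our theorems show that the best long-run average total payoff is $28/3+\Theta(\eta\log(1/\eta))$.

*Scenario 3: Erasures.* Now a player sees a blank with probability $\eta$, and otherwise sees the truth. He knows where his observations failed. The gain over $28/3$ is only $O(\eta)$.

## 3. Learning with Noisy Observations

We use the repeated stochastic-outcome games of Kalai and Lehrer (1993b), with finite sets. In each period player $i$ chooses $a_i\in A_i$, and an outcome vector $c$ is drawn from $\Pi_a$. He sees only $o_i=(a_i,c_i)$ and receives $u_i(a_i,c_i)$. His discount factor is $\lambda_i\in[0,1)$, and he is *myopic* if $\lambda_i=0$. The full history is $h^t$, and his own history is $h_i^t=(o_i^1,\dots,o_i^t)$.

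An environment response function gives a distribution of $c_i$ for each individual history and action. The strategy vector $f$ induces the true function $e_i$, while the player believes $\tilde e_i$. His beliefs are *compatible with the truth* if the true law of $(o_i^1,o_i^2,\dots)$ is absolutely continuous with respect to the law generated by $f_i$ and $\tilde e_i$.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and logarithms are natural. We write $H$ for entropy, $I$ for mutual information and $\mathsf h$ for the binary entropy function.

**Definition 3.1:** The pair $(f,\tilde e)$ is a *learning profile* if two conditions hold for each $i$.

1. Subjective Optimization: $f_i$ is optimal against $\tilde e_i$ after almost every history.
2. Asymptotic Accuracy: almost surely, $\max_{a_i}\big\|\tilde e_i|_{h_i^ta_i}-e_i|_{h_i^ta_i}\big\|\to0$.

**Definition 3.2:** Take a two-person game with payoffs $g_i(a_i,a_j)$, where $j$ denotes the opponent of $i$. In its *$\eta$-noisy version*, $0<\eta<1$, the outcome $c_i$ equals $a_j$ with probability $1-\eta$ and is otherwise uniform on $A_j$, independently for the two players.

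Write $W$ for this channel, so that an action with law $b$ gives a signal with law $bW$. Then $\|bW-b'W\|=(1-\eta)\|b-b'\|$. Since $W$ is invertible, a unique $u_i$ has expectation $g_i$. We extend $g_i$ linearly in its second argument.

The *true forecast* $b_i^t$ is the law of $a_j^t$ given $h_i^{t-1}$. The true environment response is $b_i^tW$, whichever action $i$ takes.

**Remark 3.1 (Compatibility and accuracy):** Suppose that a player knows that his current action does not affect his current signal. Then compatibility implies accuracy, by the merging theorem of Blackwell and Dubins (1962).

For a myopic learning profile, the regret
$$\rho_i^t=\max_a g_i(a,b_i^t)-g_i(a_i^t,b_i^t)$$
is bounded and tends to zero almost surely. For any actions $a,a'$ and any event $\Phi$ determined by $h_i^{t-1}$,
$$E\big[1_\Phi1_{\{a_i^t=a\}}\big(g_i(a,a_j^t)-g_i(a',a_j^t)\big)\big]\ge-E\rho_i^t. \tag{3.1}$$

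**Definition 3.3:** Let $q_t$ be the law of the action pair in period $t$, and let $\mathcal N$ be the convex hull of the Nash equilibrium distributions of the stage game. The *amount of correlation* of $f$ is
$$\Delta(f)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\operatorname{dist}(q_t,\mathcal N).$$

A correlated equilibrium is *strict* if every action recommended with positive probability is the unique best response to the conditional distribution of the opponent's action.

The stage game is *nondegenerate* if no mixed strategy has more pure best responses than the size of its support. We use the following standard consequences (see von Stengel (2002)). There are finitely many equilibria, and no two share a strategy. At an equilibrium $\sigma$ the supports $S_1,S_2$ have equal size, and $S_i$ is exactly the set of best responses to $\sigma_j$. Finally, $\sigma_j$ is the only real vector on $S_j$ that sums to one and equalizes $i$'s payoffs on $S_i$. The last fact gives, for every $v\in\mathbf R^{A_j}$ summing to zero,
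$$\|v\|\le C\Big(\max_{a,a'\in S_i}|g_i(a,v)-g_i(a',v)|+\sum_{a_j\notin S_j}|v(a_j)|\Big). \tag{3.2}$$

## 4. Upper Bounds on Correlation

### 4.1 Subjective Nash Equilibrium in Most Periods

This subsection allows any number of players, any $\Pi$ and any discount factors.

**Lemma 4.1:** Let $Z^t$ be a function of $(a^t,c^t)$, and let $Q^t=(Z^1,\dots,Z^t)$. For every strategy vector,
$$\sum_{t\le T}I(Q^{t-1};o_i^t\mid h_i^{t-1})\le\sum_{t\le T}H(Z^t\mid o_i^t).$$

*Proof:* By the chain rule,
$$H(Q^t\mid h_i^t)\le H(Q^{t-1}\mid h_i^{t-1})-I(Q^{t-1};o_i^t\mid h_i^{t-1})+H(Z^t\mid o_i^t).$$
Sum over $t$. //

**Definition 4.1:** A history $h^t$ is *$(\epsilon,K)$-Nash* if, for each $i$, two distributions of $(o_i^{t+1},\dots,o_i^{t+K})$ are within $\epsilon$ in total variation: his subjective one given $h_i^t$, and the true one given all of $h^t$.

After such a history, subjectively optimal continuation strategies form a subjective Nash $\epsilon$-equilibrium, with beliefs confirmed over $K$ periods. No correlation device is needed.

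Let $\kappa_i$ be the maximum of $H(a,c\mid a_i,c_i)$ over all distributions of the action vector.

**Theorem 4.1:** If the beliefs are compatible with the truth, or asymptotically accurate, then
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Pr\big(h^t\text{ is not }(\epsilon,K)\text{-Nash}\big)\le\frac{K}{2\epsilon^2}\sum_i\kappa_i .$$

*Proof:* Let $D_i^t$ be the total variation distance between the true laws of $i$'s next $K$ observations given $h^t$ and given $h_i^t$. By Pinsker's inequality and the chain rule,
$$2E(D_i^t)^2\le\sum_{l=1}^K I(h^t;o_i^{t+l}\mid h_i^{t+l-1})\le\sum_{l=1}^K I(h^{t+l-1};o_i^{t+l}\mid h_i^{t+l-1}).$$
By Lemma 4.1 with $Z^t=(a^t,c^t)$, the long-run average of $E(D_i^t)^2$ is at most $K\kappa_i/2$.

The distance between the subjective law and the true law given $h_i^t$ tends to zero in probability. Under compatibility this is the merging theorem. Under accuracy, its expectation is bounded by the sum of $K$ expected one-period errors. Apply Markov's inequality at a level $\epsilon'<\epsilon$, and let $\epsilon'\to\epsilon$. //

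In an $\eta$-noisy game with $\eta\le1/2$, Fano's inequality gives $\kappa_i\le2\mathsf h(\eta)+\eta\log(|A_1||A_2|)$. The bound is then $O(\eta\log(1/\eta))$.

### 4.2 Distance from Objective Nash Play

**Theorem 4.2:** Let the stage game be nondegenerate. There is a constant $C$, depending only on the payoffs, such that for $\eta\le1/2$ every myopic learning profile satisfies
$$\Delta(f)\le C\eta\log(1/\eta).$$
The bound improves to $C\eta$ if the game has a unique Nash equilibrium and it is pure. It also improves to $C\eta$ if the errors are replaced by erasures.

*Proof:* The constant $C$ may change from line to line. Fix $t$, and let $Q=(a^1,\dots,a^{t-1})$. The probability of a full history is a product of a factor depending on $(Q,h_1)$ and a factor depending on $(Q,h_2)$. So the individual histories are independent given $Q$.

Let $x$ and $y$ be the laws of $a_1^t$ and $a_2^t$ given $Q$. Then $q_t=E[x\otimes y]$. Put
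$$\alpha_1=\|y-b_1^t\|,\qquad\alpha_2=\|x-b_2^t\|,\qquad z^2=E[\alpha_1^2+\alpha_2^2+\rho_1^t+\rho_2^t\mid Q],\qquad\xi=Ez^2 .$$
Steps 1–3 show that $\operatorname{dist}(q_t,\mathcal N)\le C\xi$.

*Step 1: $(x,y)$ is usually near an equilibrium.* Let $r_1(a)=\max_{a'}g_1(a',y)-g_1(a,y)$, and define $r_2$ symmetrically. Since $r_i(a_i^t)\le C\alpha_i+\rho_i^t$,
$$\sum_a x(a)r_1(a)^2+\sum_a y(a)r_2(a)^2\le Cz^2. \tag{4.1}$$
Fix a small $\theta>0$, such that each player's strategies in distinct equilibria are more than $4\theta$ apart. For each equilibrium $\sigma$ let
$$G_\sigma=\{\|x-\sigma_1\|+\|y-\sigma_2\|\le\theta\}.$$
The left side of (4.1) is continuous in $(x,y)$ and vanishes only at equilibria. Hence the probability that no $G_\sigma$ occurs is at most $C\xi$.

*Step 2: On $G_\sigma$ the deviation is of order $z$.* For small $\theta$, on $G_\sigma$ the loss $r_1$ is bounded away from zero off $S_1$, and $x$ is bounded away from zero on $S_1$. So (4.1) gives $x(A_1\setminus S_1)\le Cz^2$, and $r_1(a)\le Cz$ for $a\in S_1$. The same holds for player 2. Since $z$ is bounded, (3.2) gives
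$$\|x-\sigma_1\|+\|y-\sigma_2\|\le Cz\quad\text{on }G_\sigma .$$

*Step 3: The mean deviation is of order $\xi$.* Let $v=E[1_{G_\sigma}(y-\sigma_2)]$. The event $\Phi=\{\|b_1^t-\sigma_2\|\le2\theta\}$ is known to player 1. It can differ from $G_\sigma$ only when $\alpha_1>\theta$ or when no $G_{\sigma'}$ occurs, and this has probability at most $C\xi$.

Replace $\Phi$ by $G_\sigma$ in (3.1), and condition on $Q$. For $a,a'\in S_1$ we get
$$E\big[1_{G_\sigma}\,x(a)\,\big(g_1(a,y-\sigma_2)-g_1(a',y-\sigma_2)\big)\big]\ge-C\xi .$$
By Step 2, replacing $x(a)$ by $\sigma_1(a)$ changes the left side by at most $C\xi$. Exchanging $a$ and $a'$, we obtain $|g_1(a,v)-g_1(a',v)|\le C\xi$. The entries of $v$ off $S_2$ are at most $C\xi$, by Step 2. So (3.2) gives $\|v\|\le C\xi$. The same argument applies to $x$.

Now expand $x\otimes y$ around $\sigma_1\otimes\sigma_2$ on each $G_\sigma$. The linear terms have mean at most $C\xi$ in norm, and the quadratic term is at most $Cz^2$. Thus $q_t$ is within $C\xi$ of $\sum_\sigma\Pr(G_\sigma)\,\sigma_1\otimes\sigma_2$, and hence of $\mathcal N$.

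*Step 4: Entropy.* The law of $c_1^t$ is $yW$ given $(Q,h_1^{t-1})$, and it is $b_1^tW$ given $h_1^{t-1}$. Pinsker's inequality gives $E\alpha_1^2\le8\,I(Q;o_1^t\mid h_1^{t-1})$. Lemma 4.1 with $Z^t=a^t$, together with $E\rho_i^t\to0$, yields
$$\frac1T\sum_{t\le T}\operatorname{dist}(q_t,\mathcal N)\le\frac CT\sum_{t\le T}\big[H(a_2^t\mid c_1^t)+H(a_1^t\mid c_2^t)\big]+o(1). \tag{4.2}$$
By Fano's inequality, $H(a_j^t\mid c_i^t)\le\mathsf h(\eta)+\eta\log|A_j|$. This proves the first bound. With erasures, the proof of (4.2) is unchanged and $H(a_j^t\mid c_i^t)\le\eta\log|A_j|$.

Finally, suppose that the unique equilibrium is the pure pair $a^*$. Let $s$ be the average of $\Pr(a^t\ne a^*)$ over $t\le T$, so that the left side of (4.2) is $2s$. The entropy $H(a_j\mid c_i)$ is concave in the law of $a_j$, so it suffices to bound it under the average law.

Under that law, a misreading with $c_i=a_j^*$ has probability at most $s\eta$. The event $c_i\neq a_j^*$ has probability at most $s+\eta$, and a misreading within it has probability at most $\eta$. Using $\beta\,\mathsf h(\beta'/\beta)\le\beta'\log(e\beta/\beta')$, we get
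$$H(a_j\mid c_i)\le s\eta\log\frac e{s\eta}+\eta\log\frac{e(s+\eta)}\eta+\eta\log|A_j| .$$
The first term is at most $\eta+s\eta\log(1/\eta)$. For small $\eta$, the part proportional to $s$ can be absorbed in the left side of (4.2). Then $s/\eta\le C(1+\log(1+s/\eta))+o(1)$, so $\limsup s\le C\eta$. For other $\eta$ the claim is trivial. //

**Remark 4.1:** A nondegenerate game either has an equilibrium in which both players mix, or has a unique equilibrium, which is pure. This follows from index theory (Shapley (1974)). So the hypothesis of the next section is necessary for the logarithm.

## 5. The Past as a Mediator

In this section $\sigma$ is a Nash equilibrium in which both players mix. Two actions in each support $S_i$ are named 0 and 1. Nondegeneracy is not assumed.

### 5.1 A Correlation Device Made of One Error

We first pretend that the players can send messages.

Fix a rational distribution $p$ on $A_1\times A_2$, with a common denominator $D\ge2$, and fix integers $k,d\ge1$. Put
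$$m=D^k,\qquad P=p^{\otimes k},\qquad w=\Big(\frac{\eta/|A_1|}{1-\eta+\eta/|A_1|}\Big)^d .$$
The *rows* are the strings in $A_1^k$ with positive marginal probability under $P$. The *columns* are those in $A_2^k$.

The players play $\sigma$ independently in *source periods*, which are grouped into runs of length $d$. If player 1 played a constant action $X\in\{0,1\}$ throughout a run, she marks the run with probability $\big(\min\{\sigma_1(0),\sigma_1(1)\}/\sigma_1(X)\big)^d$. Player 2 marks a run if he saw a constant signal $Y\in\{0,1\}$ throughout it. Let $\gamma>0$ be the probability that both mark a run. They play $n=\lceil2m/\gamma\rceil$ runs, and then send four messages.

1. Player 1 announces her marks.
2. Player 2 announces his marks. If fewer than $m$ runs have both marks, the procedure fails and the rest is left blank. Otherwise the first $m$ such runs are assigned to cells in a fixed way, with $mP(r,s)$ runs in cell $(r,s)$. He also announces the parity of the $Y$'s in each row.
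3. Player 1 announces whether exactly one row disagrees with her own parities. She also announces the parity of the $X$'s in each column.
4. Player 2 announces whether exactly one column disagrees with his own parities.

The procedure *succeeds* if both answers are yes. The outputs are then the disagreeing row $R_1$ and the disagreeing column $R_2$. The messages contain at most $4n$ bits. A player's *view* consists of his observations in the source periods and the messages so far.

**Lemma 5.1:** Suppose that $mw\le1/2$.

(a) The probability of success satisfies $\pi\ge mw/4$.

(b) Given success, $(R_1,R_2)$ has law $P'=(P+\Gamma)/(1+\|\Gamma\|)$, where $\Gamma$ is a nonnegative measure on rows $\times$ columns with $\|\Gamma\|\le(mw)^2$.

(c) Given success and player $i$'s view, $R_j$ has law $P'(\cdot\mid R_i)$.

*Proof:* In a doubly marked run, the probability of $(X,Y)$ is proportional to 1 if $X=Y$ and to $w$ otherwise. So the error $X\oplus Y$ has odds $w$. It is independent of $X$, and it is also independent of $Y$. Given the marks, the $m$ errors are therefore i.i.d., and independent of the source observations of either single player.

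The number of doubly marked runs is binomial with mean at least $2m$, so it is at least $m$ with probability at least $1/2$. A given pattern of $l$ errors has probability $w^l(1+w)^{-m}$. A single error always gives success, and has probability $mw(1+w)^{-m}\ge mw/2$. This proves (a).

The cell of a single error has law $P$. Any other successful pattern has an odd number $l\ge3$ of errors, and $\sum_{l\ge3}\binom ml w^l\le(mw)^3$. This proves (b).

Given her own $X$'s and the marks, the messages tell player 1 only the row parities of the errors and player 2's answer. On success this information is just $R_1$. The same holds for player 2, which proves (c). //

### 5.2 Talking without Becoming Predictable

A player who could predict his opponent's message would in general want to stop mixing. We therefore use a code that falls just short of being decodable, which keeps it unpredictable. The few missing bits are sent through a slight bias.

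Call a quantity *negligible* if it is $O(\exp(-N^{c}))$ for some $c>0$, with constants that may depend on everything except $N$. Put $\delta=N^{-1/20}$. Let $I_j>0$ be the mutual information between an action drawn from $\sigma_j$ and the signal about it.

**Lemma 5.2:** Let $(M,V)$ be a pair of finite random variables. The speaker $j$ holds $N$ independent copies $M^N$, and the listener holds the corresponding $V^N$. For large $N$ the speaker can play, using only actions in $S_j$:

- a *text* of $L=NH(M|V)/I_j+o(N)$ actions, determined by $M^N$; and then
- a *whisper* of $O(N^{13/15})$ periods, in each of which she mixes within $2\delta$ of $\sigma_j$.

This can be done so that two properties hold.

(a) If $Y^L$ denotes the signals about the text, the law of $(V^N,Y^L)$ is negligibly far from $\operatorname{law}(V^N)\otimes(\sigma_jW)^{\otimes L}$.

(b) The listener recovers $M^N$ with negligible probability of error.

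*Proof:* If $H(M|V)=0$, nothing needs to be sent. Otherwise put $B=N^{2/3}$ and $L=\lfloor(NH(M|V)-B)/I_j\rfloor$. For each string $\mu$, independently, draw a word $x(\mu)$ from $\sigma_j^{\otimes L}$ and a uniform check string of $\lceil4B\rceil$ bits. Define
$$\iota(\mu,v,y)=\log\Pr(M^N=\mu\mid V^N=v)+\log\frac{W^{\otimes L}(y\mid x(\mu))}{(\sigma_jW)^{\otimes L}(y)} .$$
The text is $x(M^N)$. With the code random, $\iota(M^N,V^N,Y^L)$ is a sum of $O(N)$ independent bounded terms, with mean $-B+O(1)$. By Hoeffding's inequality it lies in $[-2B,-B/2]$ except with negligible probability.

The density of the first law in (a) with respect to the second is $\sum_\mu e^{\iota(\mu,v,y)}$. Its mean over codes is 1. The terms with $\iota\le-B/2$ are independent, and their sum has variance at most $e^{-B/2}$. The sum of the other terms, averaged over codes and over the second law, equals $\Pr\big(\iota(M^N,V^N,Y^L)>-B/2\big)$. So the expected distance in (a) is negligible.

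In the whisper the speaker sends the check string of $M^N$. For each bit she plays $\sigma_j\pm\delta(1_0-1_1)$ for $\lceil N^{1/5}\rceil$ periods. Since $N^{1/5}\delta^2=N^{1/10}$, Hoeffding's inequality shows that the listener reads all the bits correctly, except with negligible probability.

He then looks for the unique $\mu$ that has this check string and has $\iota(\mu,V^N,Y^L)\ge-2B$. The word of a wrong $\mu$ is independent of $Y^L$. By Markov's inequality, the expected number of wrong candidates is at most $e^{2B}2^{-4B}$, which is negligible.

The sum of the errors in (a) and (b) has negligible expectation, so some code makes both negligible. //

### 5.3 Epochs

An *epoch of size $N$* has three parts.

1. The players play the source periods of $N$ independent copies of the procedure.
2. They send the four messages in turn, for all copies at once, by Lemma 5.2. Here $V$ is the listener's view in one copy. The listener meanwhile plays his part of $\sigma$ independently.
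3. There follow at most $\pi N/2$ *slots* of $k$ periods each, their number fixed in advance. A player who counts at least as many successes as slots plays, in each slot, his output string from the next success. Otherwise he plays $\sigma_i$.

Each player works with the messages as he has decoded them. The rules are extended arbitrarily to impossible data, using actions in $S_i$ outside the slots. Each epoch ignores the earlier ones.

One adjustment makes the outputs functions of individual histories. After sending her marks, player 1 replaces them by their most likely value given her actions in the source periods and in that transmission. Player 2 decodes from a garbling of these actions, so she errs no more often than he does. Her lottery over marks then affects only her actions in that transmission. By Kuhn's (1953) theorem it can be replaced by a behavior strategy with actions in $S_1$.

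We next define a *reference forecast* $\hat b_i$. When player $i$ is playing the $l$-th entry of an output $R_i$, it is the law of the $l$-th entry of $R_j$, given $R_i$ and his signals so far in the slot, computed under $P'$. In all other periods it is $\sigma_j$.

**Lemma 5.3:** When $i$ listens to a whisper, $\|b_i^t-\hat b_i\|\le2\delta$. In the other periods of the epoch, $E\|b_i^t-\hat b_i\|$ is uniformly negligible. In a slot, $q_t$ is negligibly far from the corresponding marginal of $P'$.

*Proof:* The first claim holds because the speaker always mixes within $2\delta$ of $\sigma_j$.

For a law $\mu$ of a pair $(h,a)$ and a forecasting rule $\beta$, write
$$\Psi(\mu)=E_\mu\|\mu(\cdot\mid h)-\beta(h)\|=\sum_{h,a}|\mu(h,a)-\mu(h)\beta(h)(a)| .$$
Then
$$|\Psi(\mu)-\Psi(\mu')|\le2\|\mu-\mu'\|. \tag{5.1}$$

Consider an ideal epoch, in which both players are told the true message after each transmission, and use it. It can be coupled with the real epoch so that they agree outside a negligible event.

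In the ideal epoch, condition on a player's history and on the true messages so far. Given these messages, all that happened during the completed transmissions is independent of the source periods and of the later messages. It may therefore be ignored. There are three cases.

- In source periods, and when $i$ is the speaker, his forecast is exactly $\sigma_j$.
- When he listens to a text, his forecast of the next signal depends only on $V^N$ and the earlier signals of that text. By Lemma 5.2(a) and (5.1), its expected distance from $\sigma_jW$ is negligible. Dividing by $1-\eta$ gives the same for his forecast of the action.
- By Hoeffding's inequality there are enough successes, outside a negligible event. The copies are independent given which of them succeed. By Lemma 5.1(c), his forecast in a slot is then the reference forecast, and the outputs have law $P'$.

The reference forecasts computed from true and from decoded messages agree outside a negligible event. By Jensen's inequality, the expected error remains negligible when we condition only on the history. Finally, (5.1) transfers the estimate to the real epoch. //

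### 5.4 The Correlated Equilibria That Can Be Learned

In the next two proofs each player believes that his signal has law $\tilde bW$, for some forecast $\tilde b$ of the opponent's action. Except when he is playing an output, $\tilde b=\sigma_j$. All his actions then lie in $S_i$, and so they are myopically optimal.

**Theorem 5.1:** Let $0<\eta<1$, and let the game have an equilibrium in which both players mix. Under every myopic learning profile, all limit points of $(q_t)$ are correlated equilibria. Under some myopic learning profile, every correlated equilibrium is a limit point.

*Proof:* The first statement follows from (3.1).

For the second, take a sequence of correlated equilibria $p_\nu$ that has every correlated equilibrium as a limit point. In epoch $\nu$ use $k=1$ and a single slot. Choose a rational $p$ with the same support as $p_\nu$ and close to it, and then choose $d$ large. By Lemma 5.1(b), we can make $P'$, and its conditional distributions given each row and each column, lie within $2^{-\nu}$ of those of $p_\nu$.

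A player with output $R_i$ believes $\tilde b=p_\nu(\cdot\mid R_i)$, so it is optimal for him to play $R_i$.

Choose $N$ so large that $\pi N\ge2$, that $\delta\le2^{-\nu}$, and that the negligible errors of Lemma 5.3, summed over the $O(N)$ periods of the epoch, are at most $2^{-\nu}$. The forecast errors in whispers then tend to zero. The other forecast errors have a finite expected sum, so they tend to zero almost surely. In the slot of epoch $\nu$, $q_t$ is within $2^{1-\nu}$ of $p_\nu$. //

**Theorem 5.2:** Let $\sigma$ be an equilibrium in which both players mix, let $p^*$ be a strict correlated equilibrium, and let $\epsilon>0$. For every $0<\eta<1$ there are a myopic learning profile and a set $\mathcal D$ of periods, of positive density, such that
$$\limsup_{t\in\mathcal D}\|q_t-p^*\|\le\epsilon,\qquad\lim_{t\notin\mathcal D}q_t=\sigma_1\otimes\sigma_2 .$$
For small $\eta$ the density can be made at least $c\,\eta\log(1/\eta)$, where $c>0$ does not depend on $\eta$.

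*Proof:* Choose a rational strict correlated equilibrium $p$ within $\epsilon/2$ of $p^*$, whose support is the product of the supports of the marginals of $p^*$. Then $P\ge1/m$ on rows $\times$ columns.

Suppose that $w\le1/4$ and $m^2w\le1$. Lemma 5.1(b) gives
$$\frac1{1+w}\le\frac{P'}{P}\le1+m^3w^2\le1+\sqrt w .$$
Under $P$, the forecast in the $l$-th period of a slot would be $p(\cdot\mid R_i^l)$, where $R_i^l$ is the $l$-th entry of $R_i$. Under $P'$, every conditional probability changes by a factor of at most $(1+w)(1+\sqrt w)$.

Hence there is $w_0>0$, independent of $k$, with the following property. If $w\le w_0$ and $m^2w\le1$, then $R_i^l$ is always a best response to the reference forecast, and the one-period marginals of $P'$ are within $\epsilon/2$ of $p$.

Under these conditions use epochs of sizes $N_0,N_0+1,\dots$, each with $\lfloor\pi N/2\rfloor$ slots. Let $\tilde b=\hat b_i$, and let $\mathcal D$ be the set of slot periods. The strategies are subjectively optimal. The negligible errors of Lemma 5.3 are summable over all periods, and $\delta\to0$, so this is a learning profile. Outside $\mathcal D$ both true forecasts approach $\sigma$, which gives $q_t\to\sigma_1\otimes\sigma_2$.

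An epoch lasts $\tau N+o(N)$ periods, where
$$\tau\le dn+\frac{4n}{\min(I_1,I_2)}+k .$$
So $\mathcal D$ has density $k\pi/(2\tau)\ge kmw/(8\tau)$.

For arbitrary $\eta$, take $k=1$ and $d$ large. This gives a positive density.

For small $\eta$, take $d=1$, so that $\eta/|A_1|\le w\le\eta$. Let $k$ be the largest integer with $D^{2k}w\le1$. Then $k$ is of order $\log(1/\eta)$. The numbers $\gamma$, $I_1$ and $I_2$ stay bounded away from zero, and $k\le m$, so $\tau=O(m)$. The density is therefore at least a constant times $kw$, which is of order $\eta\log(1/\eta)$. //

**Corollary 5.1:** Let the game be nondegenerate, with an equilibrium in which both players mix and a strict correlated equilibrium outside $\mathcal N$. Then the supremum of $\Delta(f)$ over myopic learning profiles is $\Theta(\eta\log(1/\eta))$ as $\eta\to0$.

*Proof:* Combine Theorem 4.2 with Theorem 5.2, taking $\epsilon<\operatorname{dist}(p^*,\mathcal N)$. //

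The payoff claims of Example 2.1 follow from the same two theorems, since total payoff is linear in $q_t$.

## 6. Patient Players with Compatible Beliefs

The learners of Section 5 are myopic. Their beliefs are accurate, but they need not be compatible with the truth, because the small errors in the whispers accumulate. We now remove both limitations. The tool is characteristic of subjective equilibrium: a vanishing amount of pessimism about actions that are not taken.

**Theorem 6.1:** Let the game be nondegenerate, and let $\sigma$ be an equilibrium in which both players mix. Suppose that, for each $i$, no action in $S_i$ gives $i$ a constant payoff on $S_j$. Then, for any discount factors in $[0,1)$, the existence statements of Theorems 5.1 and 5.2 hold with learning profiles whose beliefs are compatible with the truth. The constant $c$ may depend on the discount factors.

*Proof:* We change the epochs in two ways, and then construct the beliefs.

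*Seeds.* Put $\ell=\lceil N^{1/20}\rceil$. For each whisper period, add $\ell^2$ periods of independent play of $\sigma$ at the start of the epoch. This adds $O(N^{29/30})$ periods.

The listener splits these $\ell^2$ periods into $\ell$ groups. In each group he takes the parity of the number of times he played 0. He reads the parities as the binary digits of a number in $[0,1)$. This number selects his action in the whisper period, through a partition of $[0,1)$ into intervals of lengths $\sigma_i(a)$.

Given the opponent's signals, his seed actions are independent, and each equals 0 with probability bounded away from 0 and 1. So the parities are independent and negligibly far from fair. The speaker's forecast is therefore negligibly far from $\sigma_i$. The seeds are independent of the source periods, so Lemma 5.3 still holds. But the listener's action in a whisper is now pure.

*Pauses.* Before each whisper, and before the slots, insert a pause in which $\sigma$ is played independently. Its length is $\Lambda$ times the length of the epoch so far, where the integer $\Lambda$ is chosen below. Nothing later depends on what happens in a pause. The five pauses multiply the length of the epoch by at most $(1+\Lambda)^5$.

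*Beliefs.* Fix player $i$. After each history and action, he believes that his signal has law $\tilde bW$, where $\tilde b$ may now depend on the action. His beliefs in later epochs ignore the present one, so we can work backward within the epoch.

Let $\omega_t$ be the oscillation, over all individual histories, of his optimal subjective value from period $t$ on. It never exceeds $\bar\omega=2\max|g_i|/(1-\lambda_i)$. Up to an additive constant, his problem in period $t$ is a one-shot problem whose payoff matrix is entrywise within $\omega_{t+1}$ of $g_i$. Below, $C\ge1$ depends only on the payoffs.

1. *In slots* he keeps the beliefs of Section 5. His action affects neither his signal nor his later beliefs, so a myopic best response is optimal.

2. *In pauses* he believes $\sigma_j$. All actions in $S_i$ are optimal, and $\omega_t\le\lambda_i\omega_{t+1}$.

3. *When listening to a whisper*, he uses the true forecast $b$ for his prescribed action and for actions outside $S_i$. We take a version of $b$ that ignores the pauses and is everywhere within $2\delta$ of $\sigma_j$. For any other $a'\in S_i$, he mixes $b$, with weight $C(\delta+\omega_{t+1})$, with the action in $S_j$ that is worst for $a'$. By hypothesis that action gives strictly less than the equilibrium payoff. So if $\delta$ and $\omega_{t+1}$ are small, the prescribed action is optimal, and $\omega_t\le C\delta+\lambda_i\omega_{t+1}$.

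4. *In all other periods* he uses the forecast on $S_j$ that equalizes the perturbed payoffs on $S_i$. By nondegeneracy, if $\omega_{t+1}$ is small, this forecast exists and is within $C\omega_{t+1}$ of $\sigma_j$. Exactly the actions in $S_i$ are then optimal, and $\omega_t\le C\omega_{t+1}$.

Choose $\Lambda$ with $C\lambda_i^\Lambda\le1/2$ for both players. Consider a pause preceded by $T$ periods of the epoch, and note that $T\ge N$. At its start, $\omega\le\bar\omega\lambda_i^{\Lambda T}$.

Going backward from there to the previous pause, or to the start of the epoch, we meet at most $T$ periods of type 4, and only after them any periods of type 3. So $\omega_{t+1}\le\bar\omega2^{-N}$ in all periods of type 4, and $\omega_{t+1}=O(\delta)$ in all periods of type 3. For large $N$ all the smallness requirements hold. The prescribed actions are optimal at every history and the values are bounded, so $f_i$ is subjectively optimal.

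*Accuracy and compatibility.* All the changes in beliefs tend to zero, so the beliefs are accurate.

For the action actually taken, the subjective and true signal laws coincide in periods of type 3. In the other periods their expected distances have a finite sum, by Lemma 5.3 and the bound $\bar\omega2^{-N}$. (In the construction for Theorem 5.1, choose each $N$ large enough for this.) Both laws are bounded below by $\eta/|A_j|$, so their relative entropy is at most a constant times their distance. By the chain rule, the true law of the player's infinite path has finite relative entropy with respect to his subjective law. Hence it is absolutely continuous. //

**Corollary 6.1:** Suppose in addition that the game has a strict correlated equilibrium that is not a pure action pair. Fix any discount factors, any $K\ge1$ and a sufficiently small $\epsilon>0$. Consider subjective optimizers whose beliefs are compatible with the truth. The supremum of the long-run fraction of periods at which the history is not $(\epsilon,K)$-Nash, measured as in Theorem 4.1, is $\Theta(\eta\log(1/\eta))$ as $\eta\to0$.

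*Proof:* Theorem 4.1 gives the upper bound. For the lower bound, use the profile of Theorem 6.1 built on Theorem 5.2.

A strict correlated equilibrium that is not pure recommends at least two actions to each player. So in a slot, the reference forecast stays a fixed distance from every point mass, uniformly for small $\eta$. But with probability tending to one, both players are playing their outputs, and then the full history determines the opponent's next action. Hence, with probability tending to one, the history preceding a slot period is not $(\epsilon,1)$-Nash, and so it is not $(\epsilon,K)$-Nash. These periods have density at least $c\,\eta\log(1/\eta)$. //

Chicken satisfies all the hypotheses of Corollaries 5.1 and 6.1.
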